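# INSTALLATION AND CONVERSION OF A FIXED NUMBER OF EQUIPMENT TYPES WITH PIECEWISE LINEAR CONCAVE COSTS: A STRONGLY POLYNOMIAL ALGORITHM WITH A SETH-OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fong's problem of meeting non-decreasing demands for $n$ types of equipment over $T$ periods by installation and conversion, with no charge for idle capacity. The number $n$ is fixed, and $h=n(n-1)/2+1$. For piecewise linear concave costs with $N$ pieces in all, we solve the problem exactly in $O(N^h\log^2N)$ operations, whatever the size of the demands. For fixed-charge costs the bound is $O(T^h\log^2T)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $h$ is best possible for every $n\ge2$. For arbitrary concave costs we obtain an exact $O(T^{n(n+1)/2+1})$ algorithm when demand grows linearly. For arbitrary concave costs and non-decreasing demands we obtain an approximation scheme that is linear in $T$ and polylogarithmic in the ratio of total demand to the smallest positive increment.

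## 1. Introduction

Fong [6] studied a firm that operates $n$ related types of equipment and can meet new demand either by installing capacity or by converting capacity of another type. Both activities have concave costs. The model extends the specialization problem of Kalotay [11], and its solution builds on the two-region algorithm of Fong and Rao [7].

The main result of [6] is a dynamic program whose states are vectors of idle capacities. For integer demands with total $R$ it has about $nR^{n-1}$ states per period. Its recursion ranges over pairs of states, of which there are on the order of $T^2R^{2(n-1)}$. The method is therefore pseudo-polynomial even for two types. For linearly growing demand, Lemma 2 of [6] reduces the number of pairs to the order of $T^{2n(n-1)+2}$.

Lee and Luss [13] later analysed extreme-flow dynamic programs for several variants of the model, under various conditions on the costs. Hsu, Li and Xiao [9] gave polynomial algorithms for lot sizing with a fixed number of products and one-way substitution. If type $i$ can be converted only into type $i+1$, and only the first type is installed, the network is a planar grid. Such networks are polynomially solvable for a fixed number of rows, even with concave holding costs [2], [21]. With two echelons and setup costs, Zhang, Küçükyavuz and Yaman [20] obtained $O(T^4)$. For one type with fixed-charge costs, $O(T\log T)$ is classical [1], [5], [18]. We know of no earlier strongly polynomial algorithm for every fixed $n$ with fixed-charge conversions in all directions, and of no matching lower bound on the exponent.

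In this paper we determine that exponent, conditionally on SETH. Throughout, $n$ is fixed, constants may depend on $n$, and

$$h=\frac{n(n-1)}2+1 .$$

Problem P denotes the basic model of [6], restated in §2. It has non-decreasing demands, no initial capacity, no backlogging and no charge for idle capacity.

**Theorem 1.** *If the costs are explicitly given piecewise linear concave functions with $N$ pieces in all, P can be solved in $O(N^h\log^2N)$ arithmetic operations and comparisons. For fixed-charge costs the bound is $O(T^h\log^2T)$.*

**Theorem 2.** *Assume SETH, and fix $n\ge2$ and $\varepsilon>0$. No algorithm solves P with $n$ types, fixed-charge costs and integer data in time $T^{h-\varepsilon}$ times a polynomial in the largest bit length of the data. This holds even if only type $n$ has demand and conversions go only from lower to higher indices.*

Thus the exponents for two, three and four types are $2$, $4$ and $7$. Theorem 1 covers the cost class of the numerical example in [6], but not every concave function. Arbitrary concave costs are treated in Theorems 3 and 4, exactly for linear demand and approximately otherwise.

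The algorithm records unit prices in place of idle capacities, much as algorithms for location on trees record the distance to a supplier [17]. The key observation is that the $k$-th smallest price is a sum of at most $k$ slopes, and that the largest price can be replaced by a single date.

The problem is formulated in §2, and the properties of prices are derived in §3. The algorithm is developed in §4 and illustrated in §5. Theorem 2 is proved in §6, and §7 contains the extensions.

## 2. Problem Formulation

### 2.1. Statement of problem

The types form the set $J=\{1,\dots,n\}$. In period $t\in\{1,\dots,T\}$ the demand for type $j$ rises by $r_{jt}\ge0$. Capacity may be installed or converted in any period and does not wear out. All demand must be met on time at least total cost.

### 2.2. Mathematical formulation

Let $x_{jt}$ be the capacity of type $j$ installed in period $t$, let $y_{ijt}$ be the capacity converted from $i$ to $j$, and let $I_{jt}$ be the idle capacity. Problem P is to minimize

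$$\sum_{j,t}C_{jt}(x_{jt})+\sum_{t}\sum_{i\ne j}H_{ijt}(y_{ijt})\tag{1}$$

subject to

$$I_{j,t-1}+x_{jt}+\sum_{i\ne j}y_{ijt}-\sum_{i\ne j}y_{jit}-I_{jt}=r_{jt},\qquad I_{j0}=I_{jT}=0,\qquad x,y,I\ge0 .\tag{2}$$

Each cost function $g$ is concave and non-decreasing on $[0,\infty)$ and is normalized so that $g(0)=0$. It is therefore subadditive. Some conversions may be declared unavailable.

We call $g$ *piecewise linear* if, for $x>0$, it is the minimum of finitely many functions $f+cx$ with $f,c\ge0$. Each pair $(f,c)$ is a *piece*, with *fixed charge* $f$ and *slope* $c$. A *fixed-charge* cost has one piece.

We write OPT for the optimal value, $R$ for the sum of all $r_{jt}$, and $r_{\min}$ for the smallest positive $r_{jt}$. We assume $R>0$.

## 3. Properties of Optimal Policies

### 3.1. Graphic representation

The constraints (2) describe a flow from one source to the nodes $(j,t)$. There are installation arcs from the source to $(j,t)$, conversion arcs from $(i,t)$ to $(j,t)$, and cost-free holding arcs from $(j,t)$ to $(j,t+1)$. We regard the source as type $0$.

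An arc is *active* if its flow is positive. A *tree flow* is a feasible flow whose active arcs form a tree directed away from the source. In particular, at most one active arc enters each node. We use the following known fact.

**Lemma 1** ([19]; [6, §3]). *Problem P has an optimal solution that is a tree flow.*

### 3.2. Labels and prices

From here through §4 the costs are piecewise linear.

For each period, list its pieces arc by arc and repeat this list $n$ times. Concatenate the results in order of period. The $M=nN$ positions in the full list are called *moves*. Move $m$ has a period $t(m)$, a tail in $J\cup\{0\}$, a head in $J$, a fixed charge $f_m$ and a slope $c_m$. Put $t(M+1)=T+1$ and

$$R_j(m)=\sum_{t<t(m)}r_{jt}.$$

Fix a number $\Omega$ that exceeds the sum of all slopes and is so large that $\Omega r_{\min}$ exceeds the cost of installing all required capacity in period 1.

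A *label* is an increasing sequence of moves. The *price* $\pi(L)$ of a nonempty label $L$ is the sum of its slopes. The empty label has price $\Omega$.

A *schedule* is an increasing sequence of moves, executed as follows. Initially every type has the empty label. An installation move $m$ gives its head the label $(m)$. A conversion move $m$ requires the current label $L$ of its tail to be nonempty, and gives its head the label $Lm$ obtained by appending $m$. If $L_{jt}$ is the label of $j$ at the end of period $t$, the cost of the schedule is

$$\sum_{m\text{ executed}}f_m+\sum_{j,t}r_{jt}\,\pi(L_{jt}).\tag{3}$$

A schedule is *descending* if every executed move strictly lowers the price of its head.

**Lemma 2.**

*(a) A schedule with $L_{jt}$ nonempty whenever $r_{jt}>0$ yields a feasible flow of no greater cost, in which every active arc carries between $r_{\min}$ and $R$.*

*(b) For every feasible flow there is a descending schedule of no greater cost that uses at most one piece of each arc.*

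*Hence OPT is the least cost of a schedule, and it is attained by a descending schedule.*

*Proof.* (a) The moves of $L_{jt}$, joined by holding arcs, form a walk from the source to $(j,t)$. Send $r_{jt}$ along a simple path contained in that walk. Let $\xi_m$ be the total amount sent through move $m$. By subadditivity the flow costs at most $\sum_{m\text{ executed}}(f_m+c_m\xi_m)$, which is at most (3).

(b) On each active installation or conversion arc, select a piece that attains its cost. Let $\delta(j,t)$ be the distance from the source to $(j,t)$ when the selected pieces have their slopes as lengths and all holding arcs have length zero. By flow decomposition, the flow costs at least

$$\sum_{\text{selected}}f+\sum_{r_{jt}>0}r_{jt}\,\delta(j,t).\tag{4}$$

Scan the moves in order. Execute a move of period $t$ with head $j$ precisely when its piece is selected, it is executable, and it strictly lowers the price of $j$ to the value $\delta(j,t)$. Each type then changes its label at most once per period, so no piece is executed twice.

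We claim that if $\delta(j,t)$ is finite, then $j$ has this price at the end of period $t$. Finite distances are below $\Omega$ and are non-increasing in $t$, so the price of $j$ is never below $\delta(j,t)$ during period $t$. Take a simple shortest path to $(j,t)$, and let $(j_1,t),\dots,(j_k,t)$ be its nodes in period $t$, where $k\le n$.

If the first of these nodes is entered by a holding arc, then $j_1$ has the required price from the start, by induction on $t$. If it is entered by an installation arc, then $j_1$ has that price after the first copy of the period's list. If $j_l$ has the required price after $l$ copies, then $j_{l+1}$ has it after $l+1$ copies. This proves the claim, so the schedule costs at most (4).

Finally, a schedule not covered by (a) costs at least $\Omega r_{\min}>\mathrm{OPT}$. ∎

Give each type the key (price, length of label, index), and rank the types by increasing lexicographic order of keys.

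**Lemma 3.** *At every point of a descending schedule, the type of rank $k$ has a label of at most $k$ moves. Immediately after a conversion, its tail ranks before its head.*

*Proof.* After a conversion from $i$ to $j$, the price of $j$ is at least that of $i$ and its label is longer. This gives the second assertion.

For the first, we show by induction that a type whose label has $\ell$ moves is preceded by at least $\ell-1$ types. A move with head $j$ lowers the key of $j$ and changes no other key. It therefore preserves the assertion for every other type. For $j$ itself there is nothing to prove after an installation.

Suppose the move is a conversion from $i$, whose label has $\ell$ moves. After the move at least $\ell-1$ types precede $i$, and $i$ precedes $j$. So at least $\ell$ types precede $j$, whose label has $\ell+1$ moves. ∎

In particular, the labels of the first $n-1$ types contain at most $h-1$ moves altogether.

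## 4. A Dynamic Programming Algorithm

### 4.1. Recursive relations

In a descending schedule, the last-ranked type stays last until its own label changes, and meanwhile it supplies no other type. We may therefore pay for its demand in advance and remember only when its label is next due to change.

A *state* is a vector $S=(S_1,\dots,S_n)$ whose entries are labels or *dates* in $\{1,\dots,M+1\}$. At most one entry is a date, and at most $h$ distinct numbers occur in the entries altogether.

The initial state $S^0$ consists of empty labels and has *index* $0$. Every other state must contain a nonempty label, and its index is the largest move $m$ occurring in its labels. If $m$ has tail $i$ and head $j$, we also require the following:

- If $i=0$, then $S_j=(m)$. Otherwise $S_i$ is a nonempty label and $S_j=S_i\,m$.
- The date, if there is one, exceeds $m$.

A set of at most $h$ numbers gives rise to a bounded number of states. Hence there are $O(N^h)$ states, and they can be listed by index in $O(N^h)$ time.

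Let $S\ne S^0$ have index $m$ with head $j$. Let $A(S)$ consist of $j$ and the dated type, if any. Put $e_j=m$, and put $e_k=S_k$ for a dated type $k$. A state $S'$ is a *predecessor* of $S$ if:

- its index is less than $m$;
- $S'_k=S_k$ for $k\notin A(S)$;
- for each $k\in A(S)$, the entry $S'_k$ is either a label or the date $e_k$.

Define $U(S^0)=0$ and

$$U(S)=f_m-\pi(S_j)R_j(m)+\min_{S'}\Big\{U(S')+\sum_{\substack{k\in A(S)\\ S'_k\text{ a label}}}\pi(S'_k)R_k(e_k)\Big\}.\tag{5}$$

The minimum is over the predecessors of $S$, and is infinite if there are none. Call a state *final* if it has no date other than $M+1$.

**Lemma 4.**

$$\mathrm{OPT}=\min_{S\text{ final}}\Big\{U(S)+\sum_{k:\ S_k\text{ a label}}\pi(S_k)R_k(M+1)\Big\}.\tag{6}$$

*Proof.* Consider a chain $S^0,S^1,\dots,S^z$ in which each state is a predecessor of the next and $S^z$ is final. Let $m_1<\dots<m_z$ be the nonzero indices. By induction these moves form a schedule, and every label in $S^q$ is the actual label of its type after $m_q$.

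By the definition of a predecessor, a date $e$ for type $k$ persists until the next move with head $k$, and that move must be $e$. If there is no such move, then $e=M+1$.

Now suppose type $k$ receives a label $L$ at move $m$ and keeps it until move $e$, where $e=M+1$ if the label is never replaced. Along the chain, (5) charges $-\pi(L)R_k(m)$ when $L$ is created. The amount $\pi(L)R_k(e)$ is charged exactly once, either by (5) when $L$ leaves the state or by (6). The sum of the two is the contribution of $L$ to the second term of (3). The same holds for an initial empty label, for which the first charge is zero. Thus the value of the chain equals the cost of its schedule. By Lemma 2, the right side of (6) is at least OPT.

Conversely, take an optimal descending schedule $m_1<\dots<m_z$. Let $j$ be the head of $m_q$, and let $\tau$ be the last-ranked type after $m_q$. Form $S^q$ from the current labels. If $\tau\ne j$, replace the label of $\tau$ by a date, namely the next move of the schedule with head $\tau$, or $M+1$ if there is none.

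We check that $S^q$ is a state. By Lemma 3, the entries other than that of $\tau$ contain at most $h-1$ numbers, and the tail of $m_q$ is not $\tau$. The entry of $\tau$ contributes at most one more number. This is the date if $\tau\ne j$, and it is $m_q$ if $\tau=j$.

We next check that $S^{q-1}$ is a predecessor of $S^q$. Suppose it has a date for type $k$. If $k=j$, that date is $m_q$. If $k\ne j$, then $k$ is still last after $m_q$, so it has the same date in $S^q$. In both cases $k\in A(S^q)$ and the date is $e_k$. The entries outside $A(S^q)$ are unchanged labels.

Since $S^z$ is final, we have a chain of value OPT. ∎

### 4.2. Subproblems

It remains to evaluate the minimum in (5) without scanning the predecessors. For one type this is done with lower envelopes of lines [18]. Here we need envelopes of planes.

We use the following standard result. A collection of at most $s$ affine functions of at most two variables can be maintained under insertions and queries in $O(\log^2s)$ amortized time per operation, where a query returns a function of least value at a given point. A static envelope is built in $O(s\log s)$ time by a three-dimensional convex hull algorithm [16] and searched in $O(\log s)$ time by planar point location [12]. The logarithmic method [3] then allows insertions.

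*Proof of Theorem 1.* Let $S'$ be a state, and let $B$ be a set of at most two types whose entries in $S'$ are labels. The *pattern* $S'/B$ is obtained by replacing those entries by the symbol $*$. We keep one envelope structure for each pattern that occurs, and store the patterns in a balanced search tree. To *insert* a state $S'$ of finite value, add the function

$$(\xi_k)_{k\in B}\longmapsto U(S')+\sum_{k\in B}\pi(S'_k)\,\xi_k$$

to the structure of $S'/B$, for every such $B$, including the empty set.

First insert $S^0$. Then, for $m=1,\dots,M$, evaluate all states of index $m$ and afterwards insert them.

To evaluate $S$, consider each $B\subseteq A(S)$. Form the pattern that agrees with $S$ outside $A(S)$, has $*$ on $B$, and has the date $e_k$ for each $k\in A(S)\setminus B$. The states stored under this pattern are exactly the finite-valued predecessors of $S$ whose labelled types within $A(S)$ form the set $B$. A query at $\xi_k=R_k(e_k)$ gives the minimum in (5) over these predecessors. At most four queries are needed.

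Each of the $O(N^h)$ states thus costs $O(\log^2N)$ amortized operations. Tracing back from (6) gives an optimal schedule, and Lemma 2(a) gives an optimal flow. For fixed-charge costs, $N\le n^2T$. ∎

### 4.3. Remarks

The demands enter the recursion only through the numbers $R_k(e)$ and need not be integers. For rational data all intermediate numbers have polynomial length, so the algorithm is strongly polynomial.

Both algorithms eliminate one of $n$ state coordinates. The recursion of [6] stops only where some type has no idle capacity, whereas (5) eliminates the largest price.

## 5. A Numerical Example

Take the example of [6, §5], with $n=2$, $T=3$ and every $r_{jt}=2$. Its optimal policy uses three moves $m_1<m_2<m_3$:

- $m_1$ installs type 1 in period 1, with $(f,c)=(4,5)$;
- $m_2$ installs type 2 in period 1, with $(f,c)=(5,3)$;
- $m_3$ installs type 1 in period 3, with $(f,c)=(2.56,3.2)$.

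The corresponding chain of states is as follows.

| After | Type 1 | Type 2 | Value along the chain |
|---|---|---|---|
| $m_1$ | label $(m_1)$ | date $m_2$ | $4$ |
| $m_2$ | date $m_3$ | label $(m_2)$ | $4+5+5\cdot4=29$ |
| $m_3$ | label $(m_3)$ | label $(m_2)$ | $29+2.56-3.2\cdot4=18.76$ |

Each state involves $h=2$ moves. The final charge in (6) gives $18.76+3.2\cdot6+3\cdot6=55.96$, the optimum found in [6]. Changing the demands would leave the set of states unchanged.

## 6. Optimality of the Exponent

SETH [10] asserts that for every $\delta>0$ there is a $k$ for which satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

Our reduction splits a truth assignment into $h$ blocks. For $p=1,\dots,n-1$, the price of type $p$ stores $p$ blocks, as many as Lemma 3 permits. Type $n$ tries every value of the remaining block and checks the formula.

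### 6.1. An auxiliary problem

Problem Q has variables $z_{pa}$ for $1\le a\le p\le n-1$. Each ranges over a given nonempty finite set $Z_{pa}$ of nonnegative integers and has a table $F_{pa}$ of integer costs. Put $Y_p=z_{p1}+\dots+z_{pp}$.

For each $p$ there is an acyclic multigraph $\Gamma_p$ with distinct start and end vertices, joined by at least one path. Each of its edge weights is an affine function, with integer coefficients, of

$$z_{p1},\dots,z_{pp},\ Y_{p+1},\dots,Y_{n-1}.$$

We must choose the variables and a start–end path in each graph so as to minimize the sum of the table costs and the path weights. The *size* of an instance is its number of table entries and edges.

**Lemma 5.** *An instance of Q of size $\sigma$, with data of absolute value at most $B$, can be transformed in time $\sigma\,\mathrm{polylog}(\sigma B)$ into a fixed-charge instance of P with $n$ types, $T=O(\sigma)$ periods and integer data bounded by $(\sigma B)^{O(1)}$. The two optima differ by a known constant. Only type $n$ has demand, and conversions go only from lower to higher indices.*

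*Proof.* **Step 1: placing the graphs on a line.** Delete all edges and vertices that lie on no start–end path. Define

$$X_{p0}=0,\qquad X_{pa}=z_{p1}+\dots+z_{pa}\ \ (1\le a\le p),\qquad X_{pa}=Y_a\ \ (p<a<n).$$

The weights in $\Gamma_p$ are integer affine functions of $X_{p1},\dots,X_{p,n-1}$.

Number the vertices topologically. Add $(v-u)\Theta\sum_aX_{pa}$ to the weight of each edge $(u,v)$, with the integer $\Theta$ just large enough to make all $n-1$ coefficients of every edge positive. Every start–end path of $\Gamma_p$ gains the same linear function of the variables, which we subtract from the tables. We then add constants to make the tables nonnegative.

Subdivide each edge into $n-1$ edges, the $a$-th having a weight of the form $w+\ell X_{pa}$ with $\ell\ge1$. Replace each resulting edge $(u,v)$ by a path $u\to\alpha\to\beta\to v$ whose middle edge carries the whole weight. List the other vertices topologically, and insert after each $u$ the consecutive pairs $\alpha,\beta$ of its outgoing edges. Place consecutive vertices one unit apart, except that each $\beta$ is placed $\ell$ units after its $\alpha$. Finally identify the end of $\Gamma_p$ with the start of $\Gamma_{p-1}$.

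The vertices are now integers running from $0$ to some number $R$. Every edge $e=(\rho,\rho')$ of $\Gamma_p$ has a *supplier* $a\in\{0,\dots,n-1\}$ and weight

$$w_e+(\rho'-\rho)X_{pa}.$$

Every start–end path of $\Gamma_p$ contains an edge with supplier $p$.

**Step 2: the instance of P.** Put

$$V=\sum_{p,a}\sum_{z\in Z_{pa}}\big(F_{pa}(z)+Rz\big)+\sum_e|w_e|,\qquad K=2V+1,\qquad \Lambda=2KR .$$

The horizon consists of phases $p=n-1,n-2,\dots,1$, in that order. Phase $p$ has two parts.

(i) For $a=1,\dots,p$ in turn, there is one period for each $z\in Z_{pa}$. If $a=1$, it offers installation of type 1 with fixed charge $F_{p1}(z)$ and slope $p\Lambda+z$. If $a>1$, it offers conversion from $a-1$ to $a$ with fixed charge $F_{pa}(z)$ and slope $z$.

(ii) Take the vertices $\rho$ of $\Gamma_p$ other than its end, in increasing order. There is one period for each edge $e=(\rho,\rho')$ leaving $\rho$. It offers an arc from the supplier $a$ of $e$ to type $n$, with fixed charge $K(\rho'-\rho)^2+w_e$ and slope

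$$n\Lambda-2K\rho'\quad\text{if }a=0,\qquad (n-\max\{a,p\})\Lambda-2K\rho'\quad\text{if }a\ge1 .$$

These periods are followed by one in which the demand for type $n$ rises by the distance from $\rho$ to the next vertex.

There is no other demand, so the total demand is $R$. All fixed charges and slopes are nonnegative. Activities not listed are excluded by giving them the fixed charge $n\Lambda R+V+1$, which exceeds the cost of a flow constructed below.

**Step 3: the cost of a tree flow.** Consider a tree flow that uses only listed activities. Its active arcs from (ii) divide the demand interval $[0,R]$ into consecutive parts. The arc of $e=(\rho,\rho')$ supplies $[\rho,\rho'']$, where $\rho''>\rho$ is the tail of the next active edge, or $R$ if there is none.

Suppose $e$ belongs to $\Gamma_p$ and has supplier $a\ge1$. Its flow was installed as type 1 in some phase $p'$. The phases run in decreasing order, and type $a$ is produced only in phases numbered at least $a$. Hence $\kappa_e=p'-\max\{a,p\}$ is nonnegative. Put $\kappa_e=0$ if $a=0$.

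Summing the identity

$$(\rho'-\rho)^2-2\rho'(\rho''-\rho)=(\rho''-\rho')^2+\rho^2-\rho''^2$$

over the active edges shows that the flow costs

$$n\Lambda R-KR^2+\sum_{e\text{ active}}\Big[K(\rho''-\rho')^2+\Lambda\kappa_e(\rho''-\rho)\Big]+V'.\tag{7}$$

Here $V'$ collects the table costs, the numbers $w_e$, and the contributions of the terms $z$ in the slopes. Thus $|V'|\le V$.

Suppose the sum in (7) vanishes. Then the active edges form a path from $0$ to $R$, and hence a start–end path in each $\Gamma_p$. The flow for an edge of $\Gamma_p$ with supplier $a\ge1$ is installed and converted up to type $a$ entirely within phase $\max\{a,p\}$. Since supplier $p$ occurs in $\Gamma_p$, at least one arc of each group $(p,a)$ in (i) is active.

At most one arc of each group is active. Indeed, type $a$ has neither demand nor outgoing conversions during the periods of that group. Flow from an earlier active arc would therefore be held until it met the later one, giving a node two active entering arcs. So the flow determines a value for every variable, and $V'$ is exactly the objective value of the resulting solution of Q.

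Conversely, routing demand in this way turns any solution of Q into a feasible flow of cost $n\Lambda R-KR^2$ plus its objective value, and that value is at most $V$. A nonzero sum in (7) is at least $K>2V$, so it cannot occur in an optimal tree flow. Lemma 1 completes the proof. ∎

### 6.2. Reading the digits of a price

The next lemma uses the idea behind the parametric shortest path constructions of Carstensen [4] and Mulmuley and Shah [15]; see also [8]. Coarse digits are recomputed repeatedly, so that a narrow graph can resolve a much finer digit. We need explicit control of the path weights and give a direct proof.

Fix $\mu\ge1$; in this subsection constants may depend on $\mu$. For $b\ge2$ and $d\in\{0,\dots,b-1\}^\mu$, put

$$D_l=(2b)^{\mu-l},\qquad Y(d)=\sum_{l=1}^{\mu}D_ld_l .$$

The integers $t=1,\dots,2^\mu-1$ are called *steps*. Step $t$ has *level* $\lambda(t)=l$ if it is an odd multiple of $2^{l-1}$.

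**Lemma 6.** *One can construct an acyclic multigraph with $O(b^2)$ edges, with weights affine in a parameter $Y$, and a quadratic form $\Phi$, such that the following hold.*

*(a) All coefficients are integers of absolute value $b^{O(1)}$.*

*(b) The start–end paths correspond to the sequences $(y_t)$ in $\{0,\dots,b-1\}$ indexed by the steps, and the $t$-th edge of a path determines $y_t$.*

*(c) When $Y=Y(d)$, the path with $y_t=d_{\lambda(t)}$ for all $t$ has weight $\Phi(d)$, and every other path has greater weight.*

*Proof.* Put $s_t=y_1+\dots+y_t$. The vertices are the pairs $(t,s)$ with $0\le t<2^\mu$ and $0\le s\le t(b-1)$. For each $y\in\{0,\dots,b-1\}$ there is an edge from $(t-1,s)$ to $(t,s+y)$. The last layer is merged into one end vertex. This gives (b).

For a step $t$ of level $l$ and for $k<l$, let $u_k=t-2^{k-1}$ and $v_k=t+2^{k-1}$. Both are steps of level $k$. All steps strictly between them, other than $t$, have level less than $k$. Define

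$$E_t=D_l^2y_t^2-2D_ly_tY+2D_l\sum_{k<l}D_k\big(y_{v_k}s_{v_k-1}-y_{u_k}s_{u_k}\big).\tag{8}$$

Each product in (8) is determined by a single edge and by $Y$, and is affine in $Y$. Any fixed integer combination of the $E_t$ can therefore be realized as the path weight.

Let $Y=Y(d)$, and call step $t$ *correct* if $y_t=d_{\lambda(t)}$. Let $\Phi_t(d)$ be the value of $E_t$ when all steps are correct. It is an integer quadratic form in $d$.

Suppose only that the steps of level less than $l$ are correct. Then

$$y_{v_k}s_{v_k-1}-y_{u_k}s_{u_k}=d_ky_t+d_k\sum_{u_k<w<v_k,\ w\ne t}d_{\lambda(w)} .$$

Put $\theta=\sum_{k>l}D_kd_k$. Substitution in (8) shows that $E_t$ equals $D_l^2y_t^2-2D_ly_t(D_ld_l+\theta)$ plus a quantity depending only on $d$. Hence

$$E_t-\Phi_t(d)=\big(D_l(y_t-d_l)-\theta\big)^2-\theta^2 .\tag{9}$$

Since $0\le\theta<D_l/2$, this is zero if step $t$ is correct and is a positive integer otherwise.

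Choose an integer $W=b^{O(1)}$ that exceeds $\sum_t|E_t-\Phi_t(d)|$ for all $y$ and $d$. Give the paths the weight $\sum_tW^{\mu-\lambda(t)}E_t$, and put $\Phi=\sum_tW^{\mu-\lambda(t)}\Phi_t$. Then (a) holds, and the correct path has weight $\Phi(d)$.

For any other path, let $l$ be the least level of an incorrect step, and consider its weight minus $\Phi(d)$. By (9), the levels below $l$ contribute zero and level $l$ contributes at least $W^{\mu-l}$. The higher levels contribute less than $W^{\mu-l}$ in absolute value. This proves (c). ∎

We call this graph a *reader*. On its shortest path, step $2^{l-1}$ displays the digit $d_l$.

### 6.3. Proof of Theorem 2

We may assume $\varepsilon<1$. Fix an integer $q$ with

$$(1+2/q)(1-\varepsilon/h)<1 .\tag{10}$$

Constants may now depend on $q$. Take a CNF formula with $\nu$ variables and $\gamma$ clauses. After padding, split the variables into $hq$ groups of $\lceil\nu/(hq)\rceil$ variables. An assignment to one group is a digit in $\{0,\dots,b-1\}$, where $b=2^{\lceil\nu/(hq)\rceil}$.

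Arrange the digits into vectors $d^p$ of length $pq$, for $p=1,\dots,n-1$, and one remaining vector $\omega$ of length $q$. Let

$$z_{pa}=\sum_{l=(a-1)q+1}^{aq}(2b)^{pq-l}d^p_l ,$$

and let $Z_{pa}$ be the set of its $b^q$ possible values. Choosing the variables of Q is the same as choosing $d=(d^1,\dots,d^{n-1})$. Moreover $Y_p=Y(d^p)$, with $\mu=pq$. Let $\Phi_p$ be the quadratic form of the corresponding reader. The tables are initially zero.

**Checking the formula.** The weights of $\Gamma_1$ may depend on all of $Y_1,\dots,Y_{n-1}$. For each value of $\omega$ and each clause, build the following graph.

- Put the $n-1$ readers in series, and take two copies of the result, numbered 0 and 1.
- Consider an edge of copy 0 at step $2^{l-1}$ of reader $p$. If its value, read as the digit $d^p_l$, makes a literal of the clause true, redirect the edge to its head in copy 1.
- Start in copy 1 if $\omega$ satisfies the clause, and in copy 0 otherwise.
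- End at the end of copy 1, and add an edge of weight 1 to it from the end of copy 0.

By Lemma 6, the shortest path has weight $\sum_p\Phi_p(d^p)$ if $(d,\omega)$ satisfies the clause, and greater weight otherwise.

For each $\omega$ put the $\gamma$ clause graphs in series. Put the resulting $b^q$ graphs in parallel, and include the result in $\Gamma_1$. It has $O(\gamma b^{q+2})$ edges. Its shortest path has weight at least $\gamma\sum_p\Phi_p(d^p)$, with equality exactly when some $\omega$ extends $d$ to a satisfying assignment.

**Cancelling the quadratic forms.** Consider a term $\kappa d^p_ld^p_{l'}$ of $-\gamma\Phi_p$, allowing $\kappa=0$ and $l=l'$. Let its two digits belong to $z_{pa}$ and $z_{pa'}$, and put $W'=|\kappa|b^2+1$. Add to $\Gamma_p$, in series, a graph with two inner layers, each indexed by $\{0,\dots,b-1\}$, and with the following edges.

- For each $\zeta\in Z_{pa}$, an edge of weight $W'(\zeta^2-2\zeta z_{pa})$ leads from the start to the first-layer vertex given by digit $l$ of $\zeta$.
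- An edge of weight $\kappa xx'$ leads from each $x$ in the first layer to each $x'$ in the second.
- For each $\zeta'\in Z_{pa'}$, an edge of weight $W'(\zeta'^2-2\zeta'z_{pa'})$ leads to the end from the second-layer vertex given by digit $l'$ of $\zeta'$.

Also add $W'z_{pa}^2$ and $W'z_{pa'}^2$ to the respective tables. A path then contributes, together with these table costs,

$$W'(\zeta-z_{pa})^2+W'(\zeta'-z_{pa'})^2+\kappa xx' .$$

By the choice of $W'$, the minimum is $\kappa d^p_ld^p_{l'}$. There are $O(1)$ terms, each requiring $O(b^q+b^2)$ edges.

**Conclusion.** The optimum of Q is zero if the formula is satisfiable and positive otherwise. Its size is $O(\gamma b^{q+2})$ and its data are bounded by $(\gamma b)^{O(1)}$. By Lemma 5, an algorithm as in Theorem 2 would decide satisfiability in time

$$(\gamma\nu)^{O(1)}\,b^{(q+2)(h-\varepsilon)}=(\gamma\nu)^{O(1)}\,2^{(1+2/q)(1-\varepsilon/h)\nu}.$$

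This includes the construction time, since $h-\varepsilon>1$. By (10), the exponential base is less than 2 and is independent of the clause width. This contradicts SETH. ∎

## 7. Extensions to Problem P

In §7.1 and §7.2 the costs are arbitrary functions as in §2.2, and one function evaluation counts as one operation.

### 7.1. Arbitrary concave costs and linear demand

The ordering of prices also sharpens Lemma 2 of [6].

**Theorem 3.** *If $r_{jt}=r_j$ for all $j$ and $t$, then P with arbitrary concave costs can be solved in $O(T^{n(n+1)/2+1})$ operations.*

*Proof.* List the installation and conversion arcs of each period $n$ times, and scan the full list backwards. Maintain an integer matrix $(a_{ij})$, initially zero. The entry $a_{ij}$ counts the demand increments of type $j$ that are currently to be supplied from type $i$.

On entering a period, add 1 to each diagonal entry. At an arc from $i$ to $j$ with cost function $g$, either skip it or use it. To use it, pay $g(\sum_ka_{jk}r_k)$, add row $j$ to row $i$ if $i\ne0$, and set row $j$ to zero. Accept the scan if $\sum_ka_{jk}r_k=0$ for every $j$ at the end. An accepted scan defines a feasible flow, which by subadditivity costs no more than the amount paid.

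Allow only matrices that become triangular under a simultaneous permutation of rows and columns. There are at most $n!\,(T+1)^{n(n+1)/2}$ of them. There are $O(T)$ stages with at most two choices each, so a cheapest such scan can be found within the stated bound.

It remains to show that some allowed scan pays at most OPT. For this argument only, replace each cost function by its linear interpolant at the subset sums of the demand increments, kept constant beyond $R$. Tree flows keep their costs, so by Lemma 1 the optimum is unchanged.

Take an optimal descending schedule from Lemma 2(b), and use the corresponding arcs in the scan. This traces each demand back along its label. Every amount paid for is a subset sum, so the scan pays at most (3).

If $a_{ij}>0$ with $i\ne j$ at some point, then the label of $i$ at that point is a prefix of a label that $j$ acquires later. The price of $i$ is at most the price of that later label, which is strictly below the current price of $j$. Sorting the types by price therefore makes the matrix triangular. ∎

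For $n=3$ the bound is $O(T^7)$, compared with the order of $T^{14}$ pairs of states in the recursion of [6].

### 7.2. Arbitrary concave costs and non-decreasing demand

**Theorem 4.** *Let $\Delta=R/r_{\min}$ and $0<\varepsilon\le1$. For P with arbitrary concave costs, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O\big(T(\varepsilon^{-1}\log(2\Delta/\varepsilon))^{n+1}\big)$ operations.*

*Proof.* Give each arc the length $g(r_{\min})$, and let $B$ be the largest distance from the source to a node with positive demand. Lemma 1 gives $B\le\mathrm{OPT}$. By concavity and subadditivity, routing all demand along shortest paths costs at most $\Delta B$. If $B=0$ we are done, so assume $B>0$.

Following the geometric linearization idea of [14], interpolate each $g$ at $0$ and at the points $r_{\min}(1+\varepsilon)^k$ up to the first one that is at least $R$, keeping it constant thereafter. The interpolant $\hat g$ has $O(1+\varepsilon^{-1}\log\Delta)$ pieces. It satisfies $\hat g\le g$ everywhere, and $g\le(1+\varepsilon)\hat g$ on $[r_{\min},R]$.

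Put $\eta=\varepsilon B/R$. Form the grid of numbers $\eta(1+\varepsilon/n)^k$, $k\ge0$, up to the first one that is at least $3(\Delta B/r_{\min}+\eta)$. It has $G=O(\varepsilon^{-1}\log(2\Delta/\varepsilon))$ points.

Consider schedules for the interpolated costs in which the price produced by each move is rounded up to the grid. Forbid moves that leave the grid, and forbid positive demand at an empty label. A cheapest such schedule is found by a dynamic program over the $(G+1)^n$ vectors of rounded prices. Each move takes $O(G^n)$ operations, since its rounding table can be computed in $O(G)$. This gives the stated time. Rounding only raises prices, so Lemma 2(a) yields a flow whose true cost is at most $1+\varepsilon$ times the computed value.

To bound that value, take an optimal descending schedule for the interpolated costs. Delete the moves that occur in no label charged with positive demand; this leaves those labels unchanged. Every remaining move produces a label of price $\pi\le\mathrm{OPT}/r_{\min}\le\Delta B/r_{\min}$. By Lemma 3 the label has at most $n$ moves, so its rounded price is at most

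$$(1+\varepsilon/n)^n(\pi+\eta)\le e^\varepsilon(\pi+\eta),$$

which is within the range of the grid. The computed value is therefore at most $e^\varepsilon(\mathrm{OPT}+\eta R)\le e^\varepsilon(1+\varepsilon)\mathrm{OPT}$. Dividing $\varepsilon$ by a suitable constant completes the proof. ∎

### 7.3. Idle capacity maintenance cost

**Corollary.** *Theorem 1 remains valid with linear maintenance costs $w_{jt}I_{jt}$, $w_{jt}\ge0$, if either (a) $w_{jt}$ does not depend on $j$, or (b) conversions are available only from lower to higher indices.*

*Proof.* Let $\varphi_{jt}=\sum_{s<t}w_{js}$, and let $\varphi$ be the largest of these numbers. Give the source potential zero. Give $(j,t)$ the potential $\varphi_{jt}-\varphi$ in case (a), and $\varphi_{jt}-j\varphi$ in case (b). To every slope, including those of the holding arcs, add the potential of the tail minus that of the head.

The cost of every feasible flow changes by the same constant. The holding arcs become free, and all other slopes remain nonnegative. We thus obtain an instance of P with the same number of pieces. ∎

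In particular, uncapacitated two-echelon lot sizing with intermediate demands, fixed-charge order costs and linear holding costs is solvable in $O(T^2\log^2T)$ operations. The dynamic program of [20] takes $O(T^4)$.

## 8. Conclusions

For a fixed number $n$ of equipment types and explicitly given piecewise linear concave costs, the problem of [6] is strongly polynomial, with exponent $n(n-1)/2+1$ up to logarithmic factors. Under SETH this exponent cannot be lowered for any $n\ge2$, even for fixed-charge costs and one-way conversion.

For arbitrary concave costs, the same ordering of prices gives a faster exact algorithm under linear demand and an approximation scheme under any non-decreasing demand. We do not obtain an exact polynomial algorithm when both the concave costs and the demand increments are arbitrary. Nor do we treat backlogging, initial capacities or decreasing demand.
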